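# Debt reduction and a continuum of equilibria in a debt management problem with currency devaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the debt-to-income ratio can ever decrease in an equilibrium of the deterministic debt management model of Marigonda and Nguyen. Under a monotonicity condition on the cost functions, the answer is governed by two explicit debt levels $x_-\le x_+$, with stationary costs $B_-\le B_+$. If the bankruptcy cost $B$ is at most $B_-$, the ratio never decreases, in any equilibrium. Suppose next that the salvage rate is small, and that bankruptcy is cheaper than a stationary state at the bankruptcy threshold. If $B>B_+$, then in every equilibrium the ratio decreases from some initial value. If $B>B_-$ and $x_-<x_+$, there is a continuum of equilibria, whose asymptotically stable debt levels and devaluation rates fill intervals.

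**Key words.** Hamilton-Jacobi equations, debt management, feedback equilibria, debt ratchet, indeterminacy

## 1. Introduction

This paper concerns the implicit first order system

$$
\begin{cases}
rV=H(x,V',p),\\
(r+\lambda+v)\,p-(r+\lambda)=H_\xi(x,V',p)\,p',\\
v=\operatorname{argmin}_{\omega\ge0}\{c(\omega)-\omega xV'\},
\end{cases}
\tag{1.1}
$$

with the data $V(0)=0$, $V(x^*)=B$, $p(0)=1$, $p(x^*)=\theta$. It describes a game between a sovereign borrower and risk-neutral lenders [11]; see [4, 10] for stochastic versions. The state $x$ is the debt-to-income ratio. At $x=x^*$ the borrower goes bankrupt at cost $B$, and the lenders recover a fraction $\theta$ of their capital. The unknowns are

- the value function $V$ of the borrower, who chooses a repayment rate $u$ and a devaluation rate $v$;
- the bond price $p$, which anticipates all future devaluation and a possible bankruptcy.

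The first equation in (1.1) has two roots $V'=F^-$ and $V'=F^+$. On the first the debt grows, and on the second it is paid down. The constructions in [2] (without devaluation) and in [11] (with devaluation) use only $F^-$. *Is the other root ever used? In other words, does the borrower ever reduce the debt?*

One might expect a negative answer. A borrower whose income grows at a rate $\mu>0$ prefers to postpone payments. Anticipated devaluation gives no relief either, since the market value of the debt obeys $\frac{d}{dt}(px)=(r-\mu)px-u$, in which $v$ does not appear.

The answer depends on comparing two explicit elasticities with a critical one. Under the monotonicity assumption (A3) below, each comparison changes sign once, at levels $x_\ell$ and $x_s$. Let $x_-\le x_+$ be these two numbers in increasing order, and let $W(x)$ be the equilibrium cost of remaining at $x$. Theorems 3.1 and 5.1 give the following.

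- If $B\le W(x_-)$, the debt never decreases in any equilibrium. For every $B$, all asymptotically stable debt levels lie in $[x_-,x_+]$.
- If $W(x_-)<B<W(x^*)$, $x_-<x_+$ and $\theta$ is small, there is an interval of debt levels, each asymptotically stable in some equilibrium. Thus the data determine neither the long-run debt nor the long-run devaluation rate.
- If $W(x_+)<B<W(x^*)$ and $\theta$ is small, every equilibrium has a decreasing path.

When $x_s<x_\ell$, both thresholds are sharp for small $\theta$: between them, equilibria with and without debt reduction coexist. The statements on all equilibria allow Borel prices and feedbacks. Theorem 4.1 gives the continuum without smallness of $\theta$, under a condition on the backward solution from $x^*$.

The closest mathematical works are [2, 11], from which we borrow the concatenation of backward solutions. The stationary states used in [11] need a correction (Remark 3.3), so we prove everything we use. The multiplicity discussed in [2, Remark 4.4] concerns a possible second equilibrium, again with nondecreasing debt.

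In economics, a borrower's refusal to buy back debt is called a ratchet effect [5]. Aguiar and Amador [1] find coexisting borrowing and saving equilibria for real debt, where saving serves to escape default risk. Our decreasing paths carry no default risk. The incentive to reduce nominal debt under discretionary inflation is known from [6, 12]. Continua of steady states occur in other dynamic games [7, 8, 9, 13], and [3] gives a threshold between saving and dissaving under hyperbolic discounting. To our knowledge, the two-threshold criterion and the continuum of global equilibria for (1.1) are new.

Section 2 sets up the model and the three elasticities. Section 3 treats arbitrary equilibria, Section 4 constructs the continuum, and Section 5 studies the dependence on $B$. A local lemma is proved in the Appendix.

## 2. The model and its system of Hamilton-Jacobi equations

### 2.1 The deterministic problem

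Fix $0<\mu<r$, $\lambda\ge0$, $x^*>0$, $B>0$ and $\theta\in\,]0,1]$. Here $r$ is the discount rate and $\lambda$ the rate at which bonds mature. Put

$$a=r+\lambda,\qquad k=\lambda+\mu,\qquad \rho=r-\mu .$$

Given a price function $p(\cdot)$, the borrower minimizes

$$\int_0^{T_b}e^{-rt}[L(u)+c(v)]\,dt+e^{-rT_b}B$$

over measurable controls $u\in[0,1[$, $v\ge0$ and nonnegative Carathéodory solutions of

$$\dot x=f(x,p(x),u,v),\qquad f(x,p,u,v)=\Big(\frac ap-k-v\Big)x-\frac up. \tag{2.1}$$

Here $T_b\le\infty$ is the first time at which $x=x^*$. We write $V(x_0)$ for the infimum from $x(0)=x_0$. We always assume:

**(A1)** $L\in C^2([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$, and $L(1-)=+\infty$.

**(A2)** $c\in C^2([0,\infty[)$, $c(0)=0$, $c'>0$, $c''>0$, and $c'(+\infty)=+\infty$.

The last condition keeps the Hamiltonian finite. Where stated, we also assume:

**(A3)** The functions $\sigma(u)=uL''(u)/L'(u)$ and $\beta(v)=c'(v)/c''(v)$ are nondecreasing.

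Examples are $L=-\ln(1-u)$ or $L=u/(1-u)$, with $c=c_1v+c_2v^2$ or $c=c_1(e^{c_2v}-1)$ and $c_1,c_2>0$.

**Definition 2.1.** Let $p:[0,x^*]\to\,]0,1]$ be Borel, with $\inf p>0$ and $p(x^*)=\theta$. Together with Borel feedbacks $u^*,v^*$, it forms an *equilibrium* if from every $x_0$ there starts a solution of the closed-loop equation such that

1. its cost equals $V(x_0)$;
2. $t\mapsto p(x(t))$ is locally absolutely continuous up to time $T_b$, with $\dot p=(a+v)p-a$.

Such a solution is an *equilibrium path*. It *decreases* (*increases*) if it is nonconstant and nonincreasing (nondecreasing). A level $z\in\,]0,x^*[$ is *stable* if all equilibrium paths starting near $z$ converge to $z$.

Since $p$ is bounded, condition 2 says that at every time the price equals the discounted value of the lender's remaining receipts. This is [11, Definition 2.1], with the price identity read along the whole path and the regularity requirements removed. The feedbacks we construct are piecewise continuous, and locally Lipschitz outside a finite set. Equilibrium paths turn out to be monotone, so a stable level is asymptotically stable in the usual sense.

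### 2.2 The Hamiltonian and the normal form

For $x>0$ and $0<p<a/k$, set

$$H(x,\xi,p)=\min_{u,v}\{L(u)+c(v)+\xi f(x,p,u,v)\}.$$

The minimizers are unique and locally Lipschitz. They solve $L'(u)=\xi/p$ and $c'(v)=x\xi$, except that $u=0$ if $\xi/p\le L'(0)$ and $v=0$ if $x\xi\le c'(0)$. Hence $H$ is $C^1$, with

$$H_\xi=f,\qquad H_x=\Big(\frac ap-k-v\Big)\xi,\qquad H_p=\frac{(u-ax)\xi}{p^2}.$$

As $\xi$ grows, $H_\xi$ is first a positive constant and then decreases strictly to $-\infty$. So $H(x,\cdot,p)$ has a unique maximizer $\xi^\sharp(x,p)>0$, which is continuous. Call $u^\sharp,v^\sharp$ the corresponding controls and $H^{\max}$ the maximum. Then $H^{\max}$ is $C^1$, and

$$H^{\max}=\min\{L(u)+c(v):f=0\},\qquad H^{\max}_x=\frac{u^\sharp\xi^\sharp}{px},\qquad H^{\max}_p=-\frac{(k+v^\sharp)x\xi^\sharp}{p}<0. \tag{2.2}$$

The constrained minimum is attained only at $(u^\sharp,v^\sharp)$.

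Put $h=H^{\max}(x,p)-rV$. For $h\ge0$, the equation $H=rV$ has roots $F^-(x,V,p)\le\xi^\sharp\le F^+(x,V,p)$. They are continuous for $h\ge0$ and $C^1$ for $h>0$. Thus, for $h>0$, (1.1) splits into the two locally Lipschitz systems

$$V'=F^\pm(x,V,p),\qquad p'=\frac{(a+v)p-a}{H_\xi(x,F^\pm,p)}. \tag{2.3}$$

An *arc* is a solution of (2.3) on an interval, with $V>0$ and $h>0$. We also parametrize it by time, through $\dot x=H_\xi$. It is *ascending* for $F^-$ and *descending* for $F^+$. Along an arc, let $\xi=V'$ and

$$m=\frac\xi p,\qquad \phi=\frac{\dot x}x,\qquad \pi=-\frac{\dot p}p=\frac ap-a-v,\qquad \chi=\phi-\pi=\rho-\frac u{px},\qquad q=\frac\pi\phi=-\frac{xp'}p .$$

Differentiating $rV=H$ in $x$ and dividing by $\xi$ gives $r=\rho+\pi+\dot\xi/\xi+(k+v+\phi)q$. Therefore

$$g:=\frac{\dot m}m=\mu-\pi-(k+v)q. \tag{2.4}$$

Let $\hat\beta=\beta(v)\mathbf 1_{v>0}$ and $\gamma=\dfrac{L'(u)}{pxL''(u)}\mathbf 1_{u>0}$. Since $\frac d{dt}\ln(px)=\chi$, we have a.e.

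$$\dot\pi=\frac ap\,\pi-\hat\beta\,(g+\chi),\qquad \dot\chi=\frac u{px}\,\chi-\gamma g. \tag{2.5}$$

### 2.3 Stationary states and three elasticities

For $b\in\,]0,1/\rho[$ set

$$\bar u=\rho b,\qquad \bar v=\operatorname*{argmin}_{v\ge0}\{c(v)-v\,bL'(\rho b)\},\qquad \mathcal X(b)=\frac{(a+\bar v)\,b}{a}.$$

The map $\mathcal X$ is an increasing, locally bi-Lipschitz bijection onto $]0,\infty[$. We regard $\bar u,\bar v$ as functions of $x=\mathcal X(b)$, and define

$$P=\frac a{a+\bar v}=\frac bx,\qquad W=\frac{L(\bar u)+c(\bar v)}r,\qquad \bar\xi=PL'(\bar u).$$

The function $W$ is strictly increasing. Let $x^\flat$ solve $xL'(\rho x)=c'(0)$. Then $\bar v=0$ for $x\le x^\flat$, and $\bar v$ is strictly increasing afterwards.

Writing $\sigma=\sigma(\bar u)$ and $\beta=\beta(\bar v)$, define

$$e_*=\frac{\mu}{k+\bar v},\qquad e_\ell=\frac{\beta(1+\sigma)}{a+\bar v+\beta(1+\sigma)}\,\mathbf 1_{x\ge x^\flat},\qquad e_s=\frac{\beta\sigma}{\rho+\beta\sigma}\,\mathbf 1_{x\ge x^\flat}.$$

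These functions are continuous, except that $e_\ell$ and $e_s$ are only right continuous at $x^\flat$.

By (2.4), the *critical* elasticity $e_*$ is the value of $q$ that keeps $m$ constant near rest. Since $b\,d\bar v/db=\beta(1+\sigma)$ for $x>x^\flat$, the *long-run* elasticity is $e_\ell=-xP'/P$. The *short-run* elasticity $e_s$ is the share of devaluation in a marginal effort to slow the debt.

**Lemma 2.2.** *One has $\bar\xi=\xi^\sharp(x,P)$ and $rW=H^{\max}(x,P)$. Moreover,*

$$\operatorname{sign}\big[(a+v^\sharp(x,p))p-a\big]=\operatorname{sign}\,[p-P(x)], \tag{2.6}$$

$$n:=\bar\xi-W'=\frac{(k+\bar v)\bar\xi}{r}\,(e_*-e_\ell)\qquad(x\ne x^\flat). \tag{2.7}$$

*Proof.* At $(x,\bar\xi,P)$ the minimizers are $\bar u,\bar v$, and $f=0$. This gives the first two identities. Differentiating the second and using (2.2), we get $rW'=\bar\xi\,[\rho+(k+\bar v)e_\ell]$, which is (2.7).

For (2.6), put $b=px$ and $E=ax-(a+v^\sharp)b$. The equation $f=0$ reads $u^\sharp=\rho b+E$. If $b\ge1/\rho$, then $E<0$ and $p>P(x)$. Otherwise, $E>0$ implies $x\xi^\sharp>bL'(\rho b)$. Then $v^\sharp\ge\bar v(\mathcal X(b))$, so $x>\mathcal X(b)$, that is, $p<P(x)$. The cases $E<0$ and $E=0$ follow in the same way. ∎

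For $x\ge x^\flat$, the differences $e_\ell-e_*$ and $e_s-e_*$ have the signs of

$$\frac{(\lambda+\bar v)\beta(1+\sigma)}{r+\lambda+\bar v}-\mu\qquad\text{and}\qquad\frac{(\lambda+\bar v)\beta\sigma}{r-\mu}-\mu, \tag{2.8}$$

respectively. Under (A3) both expressions increase strictly. They are unbounded, because a bounded $\sigma$ would make $L'$ bounded.

**Definition 2.3.** Under (A3), $x_\ell\in[x^\flat,\infty[$ is the point such that $e_\ell<e_*$ on its left and $e_\ell>e_*$ on its right. The point $x_s$ is defined likewise from $e_s$. We set $x_-=\min\{x_\ell,x_s\}$ and $x_+=\max\{x_\ell,x_s\}$.

**Remark 2.4.** Both orders occur. If $\beta(0)(1+\sigma(\rho x^\flat))<\mu$, then $x_s=x^\flat<x_\ell$ for all large $\lambda$, that is, for short maturities. If $\lambda\beta(0)>\mu(r+\lambda)$ and $c$ is multiplied by a small enough constant, then $x_\ell=x^\flat<x_s$.

## 3. Long-run behavior of an arbitrary equilibrium

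**Theorem 3.1.** *In any equilibrium, let an equilibrium path converge to $z<x^*$.*

1. *If it decreases, then $z\ge x^\flat$, $W(z)<B$ and $\max\{e_\ell(z),e_s(z)\}\ge e_*(z)$.*
2. *If it increases and $z>x^\flat$, then $\min\{e_\ell(z),e_s(z)\}\le e_*(z)$.*

*Under (A3), it follows that $z\ge x_-$ for a decreasing path and $z\le x_+$ for an increasing one. Every stable level then lies in $[x_-,x_+]$.*

We first recover the regularity that Definition 2.1 does not assume.

**Lemma 3.2.** *In any equilibrium, $0\le V\le B$, $V(0+)=0$, and $V$ is locally Lipschitz on $]0,x^*[$. Every equilibrium path with $x_0>0$ has the following properties.*

1. *It is monotone.*
2. *On the interior $I$ of its range, $p$ is continuous, $h\ge0$ and $V\in C^1$. There $V'=F^-$ if the path increases and $V'=F^+$ if it decreases. For a.e. $t$ with $x(t)\in I$, the controls are the minimizers in $H$.*
3. *If $T_b=\infty$, its limit $z$ is positive, and $(V,p)(x(t))\to(W(z),P(z))$.*

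*Proof.* **1.** The constant controls $(0,0)$ and $(0,v_0)$, with $v_0$ large, move the state to the right and to the left with speed comparable to $x$. Solutions exist for Borel $p$, by inverting $\int dx/f$. Dynamic programming then gives the assertions on $V$. With arbitrary constant controls it also gives

$$rV\le H(x,V',p) \tag{3.1}$$

at all differentiability points of $V$ in any open interval where $p$ is continuous.

**2.** The path solves an autonomous equation $\dot x=f^*(x)$. The times at which this equation fails, or at which $\dot x=0$, have an image of measure zero. Almost every level is therefore crossed in only one direction, hence at most once. This proves monotonicity. Since $p(x(t))$ is continuous, $p$ is continuous on $I$.

Optimality gives $\frac d{dt}V(x(t))=rV-L-c$ for a.e. $t$. Compare this with (3.1). At a.e. level of $I$, the controls are the minimizers, $rV=H$, and $H_\xi$ has the sign of the motion. By continuity $h\ge0$ on $I$, and $V'$ agrees a.e. with the continuous function $F^\mp(x,V,p)$. So $V\in C^1(I)$, and the same comparison now applies at a.e. time with $x(t)\in I$.

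**3.** Suppose that the path decreases to $0$. Testing $H$ with the controls $(1/2,0)$ gives $0\le rV\le L(1/2)+m(ax-1/2)$, so $V'$ is bounded near $0$. Hence $v=0$ near $0$, and optimality forces $v=0$ at $0$ as well. Since $p$ is bounded, condition 2 of Definition 2.1 gives $p=1$ near $0$. There $V'=F^+\ge\bar\xi>W'$. Thus $rV>rW=H^{\max}(x,1)$, contradicting $h\ge0$.

**4.** Suppose that the path eventually equals $z$. By (2.2) and optimality, its controls there are $u^\sharp,v^\sharp$. Since $\dot p=0$, (2.6) gives $p(z)=P(z)$, and then $V(z)=W(z)$.

Suppose instead that $z$ is never reached. For large $t$, the triple $(x,V,p)$ is Lipschitz in time and stays in a compact subset of $\{h\ge0\}$. So $\dot x$ is uniformly continuous and integrable, and tends to $0$. Hence $h\to0$. Since $V(x(t))$ converges monotonically and $H^{\max}_p<0$, the price converges too. Then $\dot p$ has a limit, which must be $0$, and (2.6) concludes the proof. ∎

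*Proof of Theorem 3.1.* A decreasing path has $V'=F^+>0$, so $W(z)=V(z)<B$. It remains to prove two implications at $z$:

- if the path decreases and $e_\ell<e_*$, then $e_s\ge e_*$;
- if the path increases, $z>x^\flat$ and $e_\ell>e_*$, then $e_s\le e_*$.

The first also excludes $z<x^\flat$ for a decreasing path. Below, $x\in I$ tends to $z$, and we write $X=\ln(x/z)$ and $\Pi=\ln(p(x)/P(z))$.

**1.** By Lemma 3.2, $V'(x)\to\bar\xi(z)$. In both cases, (2.7) gives $V(x)>W(x)$ near $z$. Since $h\ge0$ and $H^{\max}_p<0$, this forces $p(x)<P(x)$. By (2.6),

$$\dot p/p<v-v^\sharp .$$

**2.** Since $f$ vanishes at $(u^\sharp,v^\sharp)$,

$$-\frac{\dot x}x=(v-v^\sharp)+\frac{u-u^\sharp}{px}.$$

Let $\Delta=\ln(V'/\xi^\sharp)$. The last term equals $(\rho/\sigma+o(1))\Delta$. The term $v-v^\sharp$ vanishes if $z<x^\flat$, and equals $(\beta+o(1))\Delta$ if $z>x^\flat$. If $z=x^\flat$, then $\Delta\ge0$ and this term lies between those two values. In every case,

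$$\frac{\dot p}p\le-(e_s(z)+o(1))\,\frac{\dot x}x .$$

Integrating along the rest of the path gives $\Pi\ge-e_s(z)X+o(|X|)$.

**3.** Expanding $h$ at $(z,P(z))$ with (2.2), we find

$$0\le h=-z\bar\xi(z)\,\big[\mu X+(k+\bar v(z))\Pi\big]+o(|X|+|\Pi|).$$

Hence $\Pi\le-e_*(z)X+o(|X|)$. Together with step 2, this gives $(e_s(z)-e_*(z))X\ge o(|X|)$. Both implications follow, since $X>0$ in the first case and $X<0$ in the second. ∎

**Remark 3.3.** In [11], backward solutions are restarted at the price $p_c=a/(a+v_c)$. The rate $v_c$ minimizes the cost of a constant strategy, including its effect on the price. When it is positive, it satisfies

$$c'(v_c)=\frac{\rho}{a+v_c}\,bL'(\rho b),\qquad b=p_cx.$$

Thus $p_c\ne P$ for $x>x^\flat$. In an equilibrium the borrower takes the price as given, and by Lemma 3.2 a path can rest only at the price $P$. For this reason we do not use [11, Theorem 3.5], and our $W$ differs from the one in [11] above $x^\flat$.

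## 4. A continuum of equilibrium solutions

Suppose that $B<W(x^*)$ and $\theta\le P(x^*)$. Then $h>0$ at $(x^*,B,\theta)$. We call the ascending arc through this point, extended maximally to the left, the *bankruptcy arc* $(V_B,p_B)$. The following condition holds for all small $\theta$ when $B<W(x^*)$, by Lemma 5.2.

**(C)** One has $B<W(x^*)$ and $\theta\le P(x^*)$. The domain of the bankruptcy arc has an interior point $x_1$ such that $V_B<W$ on $]x_1,x^*]$ and $V_B>W$ immediately to the left of $x_1$.

**Theorem 4.1.** *Assume (A3) and (C).*

1. *If $x_1<x_\ell$, there is an equilibrium with no decreasing path.*
2. *If $x_1>x_-$ and $x_-<x_+$, there is a nonempty open interval $J\subset\,]x_-,x_+[$ such that every $z\in J$ is the unique stable level of some equilibrium. The long-run devaluation rates $\bar v(z)$, $z\in J$, are positive and distinct.*

The proof combines backward solutions below the graph of $W$ with forward solutions above it.

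### 4.1 Backward solutions

An *ascending chain* on $]0,z]$ consists of finitely many ascending arcs on adjacent intervals, each tending to $(W,P)$ at its right endpoint, with $V(0+)=0$. A *descending chain* on $[z,y]$ consists of finitely many descending arcs on adjacent intervals, each tending to $(W,P)$ at its left endpoint. In both cases we require that $V$ be continuous, $p\le1$ and $\inf p>0$.

**Lemma 4.2.** *The following conditions propagate backward in time:*

$$\pi\ge0\ \text{ on an ascending arc};\qquad p\le1\text{ and }\chi\le0\ \text{ on a descending arc}. \tag{4.1}$$

*An arc satisfying (4.1) at a point where $V<W$ continues backward in time until it meets the graph of $W$ or an endpoint of $[0,x^*]$.*

*Proof.* By (2.4),

$$g+\chi=\mu+\phi-\Big(2+\frac{k+v}\phi\Big)\pi,\qquad g=r-\frac ap+\frac{k+v}\phi\,\chi .$$

On an ascending arc, (2.5) therefore gives $\dot\pi\le A(t)\pi$ with $A$ locally bounded. On a descending arc, $\dot p\ge a(p-1)$, and $p\le1$ gives $\dot\chi\ge A(t)\chi$. This proves the first claim.

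Under (4.1), either $p$ or $xp$ is monotone. So, backward in time, $p$ stays in a compact subset of $]0,1]$ and has a limit. Also $V$ stays positive, since $F^-(x,0,p)=0$. It remains to exclude $h\to0$ while $V<W$.

The expression $\dot h=(H^{\max}_x-r\xi)\dot x+H^{\max}_p\dot p$ is a continuous function of $(x,V,p)$ on $\{h\ge0\}$. If $h=0$ and $V<W$, then $\dot x=0$ and $p>P$, so $\dot h<0$ by (2.6). Hence on each compact subset of $\{V<W\}$ there is $h_0>0$ such that

$$h\le h_0\quad\Longrightarrow\quad\dot h\le-|\dot x| . \tag{4.2}$$

So $h$ cannot tend to zero there backward in time. ∎

**Lemma 4.3.** *Assume (A3). If $0<z<x_\ell$, there is an ascending chain on $]0,z]$. If $x_\ell<z<x^*$, there is a descending chain on $[z,x^*]$. Both satisfy $V\le W$ and (4.1).*

*Proof.* **1.** Following the approximation in [11], take the arc $(V_\varepsilon,p_\varepsilon)$ of the required type through $(z,W(z)-\varepsilon,P(z))$. It satisfies (4.1), because initially $\xi<\bar\xi$ in the ascending case and $\xi>\bar\xi$ in the descending case. Follow it backward in time while $V_\varepsilon<W$.

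By (4.1), $p_\varepsilon\ge P(z)\min\{1,z/x\}$. Near $z$ the slope $V'_\varepsilon$ is bounded, and $h>0$ bounds $p_\varepsilon$ from above through (2.2). Thus

$$|V_\varepsilon-W(z)|+|p_\varepsilon-P(z)|\le C(\varepsilon+|x-z|). \tag{4.3}$$

By continuity of $F^\pm$, the slope $(V_\varepsilon-W)'$ is close to $n(x)$. This is positive in the ascending case and negative in the descending case. So there are $\delta,\eta>0$, independent of small $\varepsilon$, such that the arc exists over a length $\delta$ (or up to $x^*$) and satisfies $V_\varepsilon\le W-\eta|x-z|$.

By (4.2), $h$ is bounded below on compact sets not containing $z$, uniformly in $\varepsilon$. A subsequence therefore converges to an arc that lies below $W$ and satisfies (4.1). By (4.3), it tends to $(W,P)$ at $z$.

**2.** Continue this arc by Lemma 4.2, and restart the construction whenever it meets $W$. The length $\delta$ is uniform for restarting points in $[x^\flat,z]$ in the ascending case, and in $[z,x^*]$ in the descending case. So the descending construction ends in finitely many steps.

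The ascending construction either reaches $0$ or restarts at a point of $]0,x^\flat]$. In the second case $p\equiv1$ on the next arc. If this arc met $W$ at some $y>0$, we would have $(V-W)'(y+)=n(y)>0$, although $V<W$ to the right of $y$. So it reaches $0$, and $0<V<W$ gives $V(0+)=0$. ∎

### 4.2 Construction of the equilibria

**Lemma 4.4.** *Assume (C), and let $0<z\le y\le x^*$ with $z<x^*$. Take an ascending chain on $]0,z]$ and, if $z<y$, a descending chain on $[z,y]$. Suppose that one of the following holds:*

- *$y<x^*$ lies in the domain of the bankruptcy arc, and $V(y)=V_B(y)$;*
- *$y=x^*$ and $V(x^*-)\le B$.*

*Then the chains, followed by the bankruptcy arc, define an equilibrium. If $z<y$, its only stable level is $z$. If $z=y$, it has no decreasing path.*

*Proof.* On each arc use the minimizers in $H$ as feedbacks. At $z$ and at the junctions inside the chains, set $(p,u^*,v^*)=(P,\bar u,\bar v)$. At $y>z$ use the values of the bankruptcy arc, and at $0$ use $(1,0,0)$. At each of these finitely many positive points, $rV\le H^{\max}(x,p(x))$.

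Consider any admissible trajectory, until it reaches $0$ or $x^*$. For a.e. $t$,

$$\frac d{dt}V(x(t))\ge rV-L(u)-c(v).$$

On the arcs this follows from $rV=H$. At a.e. time spent at a junction we have $\dot x=0$, and it follows from (2.2). Integrating, and using $V(0+)=0$ and $V(x^*-)\le B$, shows that the cost is at least $V(x_0)$.

Equality holds for the closed-loop path that follows its arc and, if it reaches a stationary endpoint, remains there. Along this path $p$ is continuous and solves $\dot p=(a+v)p-a$. So it is an equilibrium path. The last two assertions follow from the sign of $\dot x$ on the arcs. ∎

*Proof of Theorem 4.1.* Part 1 follows from Lemmas 4.3 and 4.4 with $z=y=x_1$. We prove part 2.

**1.** Put $z_0=\min\{x_1,x_\ell\}$. If $x_s<x_\ell$, then $z_0>x_s$, and we set $\kappa=-1$. If $x_\ell<x_s$, then $z_0=x_\ell$, and we set $\kappa=1$. In both cases Lemma 6.1 applies at $z_0$ with this sign.

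Write $x=z_0+\kappa\tau$, $\nu(\tau)=\kappa n(x)$ and $w=V-W$. For small $\tau>0$, we have $x\in\,]x_-,x_+[$ and $\nu<0$. If $z_0=x_\ell$, then also $\nu>0$ for small $\tau<0$.

Take the arc of Lemma 6.1 that starts at $\tau_0$ with $w=\omega>0$. We allow $\tau_0<0$ only if $z_0=x_\ell$. Along the arc $\tau$ increases, and

$$\frac{dw}{d\tau}=\nu(\tau)+O(w).$$

Restrict $\tau$ to an interval so short that the integrating factors of this equation lie in $[1/2,2]$. Variation of constants shows that, for small $(\tau_0,\omega)$, the function $w$ stays small and reaches $0$ at a point $\zeta(\tau_0,\omega)>\max\{\tau_0,0\}$. It also shows that $\zeta\to0$ as $(\tau_0,\omega)\to0$, and that

$$\frac12\int_\tau^\zeta|\nu|\le w(\tau)\le2\int_\tau^\zeta|\nu|\qquad\text{for }\max\{\tau_0,0\}\le\tau<\zeta. \tag{4.4}$$

Continuous dependence on the data up to any $\tau<\zeta$, together with (4.4), shows that $\zeta$ is continuous. By (6.1), the arc tends to $(W,P)$ at $\zeta$.

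**2. CASE 1: $x_1\le x_\ell$.** Here $z_0=x_1$ and $\kappa=-1$. For small $\tau_0>0$, start at $y=x_1-\tau_0$ with $\omega=V_B(y)-W(y)$, which is positive by (C). The endpoint $\zeta$ is positive, continuous in $\tau_0$, and tends to $0$ with $\tau_0$. So it takes every value in some interval $]0,\zeta_0[$.

For such a value, put $z=x_1-\zeta$. The arc is a descending chain on $[z,y]$ with $V(y)=V_B(y)$. Since $z<x_\ell$, Lemmas 4.3 and 4.4 give the required equilibrium.

**3. CASE 2: $x_1>x_\ell$.** Here $z_0=x_\ell$. For $\tau_0\le\tau\le0$,

$$\frac12\int_{\tau_0}^\tau\nu\le w(\tau)\le2\omega+2\int_{\tau_0}^\tau\nu. \tag{4.5}$$

Comparing with (4.4) at $\tau=0$, we get

$$\frac14\int_{\tau_0}^0\nu\le\int_0^\zeta|\nu|\le4\omega+4\int_{\tau_0}^0\nu. \tag{4.6}$$

Fix a small $\tau_1<0$. By (4.6), $\zeta(\tau_1,\omega)\ge\zeta_0>0$ for all small $\omega$, whereas $\zeta(0,\omega)\to0$ as $\omega\to0$. Given $\bar\zeta\in\,]0,\zeta_0[$, for every small $\omega$ we can therefore choose $\tau_0(\omega)\in[\tau_1,0]$ with $\zeta(\tau_0(\omega),\omega)=\bar\zeta$.

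Along a sequence $\omega\to0$ we have $\tau_0(\omega)\to\bar\tau$, and $\bar\tau<0$ by (4.6). By (4.4), (4.5) and (6.1), the arcs are equi-Lipschitz, and $|\dot x|$ is bounded below on compact subsets of $]\bar\tau,\bar\zeta[$. A subsequence converges to an arc on an interval $]y^-,y^+[$ containing $x_\ell$. By the same estimates, it tends to $(W,P)$ at both ends. If $|\tau_1|$ is small, then $y^+<x_1$.

Lemma 4.3 gives an ascending chain on $]0,y^-]$ and a descending chain on $[y^+,x^*]$. The new arc extends the first chain if $\kappa=1$, and the second if $\kappa=-1$. In both cases the chains now meet at $z=z_0+\kappa\bar\zeta$.

Finally, $V(x_1)\le W(x_1)=V_B(x_1)$. So either $V(y)=V_B(y)$ for some $y\in[x_1,x^*[$, or $V(x^*-)\le B$. Lemma 4.4 completes the proof. ∎

**Remark 4.5.** These value functions are continuous on $[0,x^*]$, with one possible exception. In Case 2 it may happen that no path from $[0,x^*[$ ends in bankruptcy and $V(x^*-)<B$. This is excluded if $x^*>x_1e^{B/c'(0)}$. Indeed, on the descending chain of Lemma 4.3, (4.1) gives $px\ge x^\flat$ and $u\ge\rho px$. Hence $xV'\ge c'(0)$, and the chain meets $V_B$ before $x^*$.

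## 5. Dependence on $B$

The levels $x_\ell,x_s$ and the function $W$ depend only on $L,c,r,\lambda,\mu$. They give explicit thresholds for the bankruptcy cost.

**Theorem 5.1.** *Assume (A3).*

1. *If $B\le W(x_-)$, no equilibrium has a decreasing path, whatever $x^*$ and $\theta$ are.*

*Now let $B<W(x^*)$. There is $\theta_0>0$, depending on the other data, such that the following hold for $0<\theta<\theta_0$.*

2. *If $B\le W(x_\ell)$, some equilibrium has no decreasing path.*
3. *If $B>W(x_-)$ and $x_-<x_+$, there is a continuum of equilibria with decreasing paths, whose stable levels fill an open interval.*
4. *If $B>W(x_+)$, every equilibrium has a decreasing path.*

For $x_s<x_\ell$, $B<W(x^*)$ and small $\theta$, this answers our question completely:

| Bankruptcy cost | Debt reduction occurs |
|---|---|
| $B\le W(x_s)$ | in no equilibrium |
| $W(x_s)<B\le W(x_\ell)$ | in a continuum of equilibria, but not in all |
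| $B>W(x_\ell)$ | in all equilibria, of which there is a continuum |

For $x_\ell<x_s$ and $W(x_\ell)<B\le W(x_s)$, part 3 applies, but we do not decide whether an equilibrium without debt reduction also exists.

**Lemma 5.2.** *Let $B<W(x^*)$. For small $\theta$, condition (C) holds, with $V_B>W$ at all points of the arc to the left of $x_1$. Moreover $p_B=O(\theta)$ and $W(x_1)=B-O(\theta)$. If an equilibrium path from $x_0$ ends in bankruptcy, then $V(x_0)=B-O(\theta)$, uniformly over all equilibria.*

*Proof.* **1.** On the bankruptcy arc, $rV=L+c+\xi\dot x$ gives $L(u)+c(v)\le rB$. So $m$ and $v$ are bounded independently of $\theta$. At $x^*$, testing $H$ with zero controls gives $m\ge rB/(ax^*)$.

At $x^*$ we also have $v\le v^\sharp$, so $\pi\ge0$ by (2.6). By Lemma 4.2, $\pi\ge0$ and $q\ge0$ on the whole arc. Then (2.4) gives

$$\frac d{dt}\ln\frac mp=g+\pi\le\mu .$$

At time $\tau$ before bankruptcy we therefore have $p\le C\theta e^{\mu\tau}$. For small $\theta$ and $\tau\le1$, this implies $dp/d\tau=a-(a+v)p\ge a/2$, and so $\tau=O(\theta)$. Thus the entire arc is traversed in time $O(\theta)$. On it, $p_B=O(\theta)$, $V_B'=mp_B=O(\theta)$ and $V_B=B-O(\theta)$.

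**2.** For small $x$ we have $H^{\max}(x,p)\le L(ax)$. So the arc ends at some $x_e>0$, where $h=0$. There $p_B<P$, and hence $V_B>W$. Since $W'\ge\rho P(x^*)L'(0)/r$ and $V'_B=O(\theta)$, the two graphs cross exactly once. This proves the assertions on $x_1$.

**3.** Consider an equilibrium path that ends in bankruptcy. By Lemma 3.2 and uniqueness for (2.3), it follows the bankruptcy arc wherever $x>x_e$. If $x_0<x_e$, then on passing $x_e$ we would have $h=0$ and $\dot h=H^{\max}_p\dot p>0$. This contradicts $h\ge0$ at earlier times. So $x_0\ge x_e$, and $V(x_0)=B-O(\theta)$. ∎

*Proof of Theorem 5.1.* Part 1 follows from Theorem 3.1, since the limit $z$ of a decreasing path satisfies $W(x_-)\le W(z)<B$. Parts 2 and 3 follow from Theorem 4.1 and Lemma 5.2, since $W(x_1)<B$ and $W(x_1)\to B$ as $\theta\to0$.

For part 4, choose $x'\in\,]x_+,x^*[$ with $W(x')<B$. By Lemma 5.2, for small $\theta$ we have $V(x_0)>W(x')$ whenever a path from $x_0$ ends in bankruptcy. Suppose that some equilibrium has no decreasing path.

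Consider a path from $x_0\in\,]0,x'[$ that avoids bankruptcy, with limit $z$. By Lemma 3.2, $V(x_0)\le W(z)\le B$, so $z<x^*$. By Theorem 3.1, either the path is constant or $z\le x_+$. In both cases $V(x_0)<W(x')$.

So the continuous function $V$ omits the value $W(x')$ on $]0,x'[$. Since $V(0+)=0$, it stays below this value, and no path from $]0,x'[$ ends in bankruptcy. All paths from $]x_+,x'[$ are therefore constant, and $(V,p)=(W,P)$ on that interval. Now (3.1) and $rW=H^{\max}(x,P)$ force $W'=\bar\xi$. This contradicts (2.7), because $e_\ell>e_*$ there. ∎

Finally, when $x_s<x_\ell$ the interval of possible stable levels in Theorem 3.1 cannot be shortened.

**Proposition 5.3.** *Assume (A3), and let $x_s<z<\min\{x_\ell,x^*\}$. For every $B>W(z)$ close enough to $W(z)$, and all sufficiently small $\theta$, the level $z$ is stable in some equilibrium.*

*Proof.* The minimum of $H^{\max}(\cdot,P(x^*)/2)$ on $[z,x^*]$ exceeds $rW(z)$. Take $rB$ below this minimum. For small $\theta$, the proof of Lemma 5.2 then gives $x_e<z<x_1$, and $x_1$ is close to $z$ when $B$ is close to $W(z)$.

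Apply Lemma 6.1 at $z_0=z$, with $\kappa=-1$. Start at $y\in[z,x_1[$ with $\omega=V_B(y)-W(y)\in\,]0,B-W(z)]$. Since $n>0$ near $z$, the argument for (4.4) shows that the arc ends at a stationary state to the left of $y$, depending continuously on $y$. This endpoint is less than $z$ for $y=z$, and tends to $x_1$ as $y\to x_1$. So it equals $z$ for some $y$. Lemmas 4.3 and 4.4 complete the proof. ∎

## 6. Appendix

System (2.3) is singular at the stationary states. The next lemma controls arcs near them. The key point is that, above the graph of $W$, the price elasticity $q$ stays near $e_*$ forward in time.

**Lemma 6.1.** *Let $z_0\in[x^\flat,x^*[$ and $\kappa=\operatorname{sign}(e_*(z_0)-e_s(z_0))\ne0$. If $z_0=x^\flat$, assume $\kappa=1$. Write $w=V-W$. There are $\delta,C>0$ with the following property.*

*For $|y-z_0|<\delta$ and $0<\omega<\delta$, there is an arc with $w(y)=\omega$ and $\operatorname{sign}\dot x=\kappa$, whose initial price depends continuously on $(y,\omega)$. It continues forward in time as long as $|x-z_0|<\delta$ and $0<w<\delta$. There it satisfies (for $w'$, at $x\ne x^\flat$)*

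$$|w'-n|+|p-P|\le Cw,\qquad|\dot x|\ge w/C,\qquad|p'|\le C. \tag{6.1}$$

*Proof.* Put $e=e_*(z_0)$ and $\eta=|e-e_s(z_0)|/4$. We work in a small neighborhood $\mathcal N$ of $(z_0,\bar\xi(z_0),P(z_0))$ in the variables $(x,\xi,p)$. On $\mathcal N$, the quantities $\phi,\pi,\chi$ and $w=H/r-W$ are Lipschitz functions. We write $o(1)$ for terms that tend to zero as $\mathcal N$ shrinks. Note that $H_\xi=o(1)$, while $H_p$ is negative and bounded away from zero.

**1. Estimates near $q=e$.** Let $\hat m=\ln(m/L'(\bar u(x)))$ and $\hat p=\ln(p/P(x))$. Both $\pi$ and $\chi$ vanish at $\hat m=\hat p=0$. Taking difference quotients, we can write

$$\pi=-A\hat p-\tilde\beta(\hat m+\hat p),\qquad\chi=\tilde\rho\,\hat p-\tilde\gamma\,\hat m. \tag{6.2}$$

Up to $o(1)$, the coefficients $A,\tilde\rho,\tilde\gamma,\tilde\beta$ equal the values at $z_0$ of $a/P,\ \rho,\ \rho/\sigma,\ \beta$. The one exception is $z_0=x^\flat$, where we only have $0\le\tilde\beta\le\beta(0)+o(1)$.

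Recall that $e_s=\beta/(\beta+\rho/\sigma)$. In both cases there is $c_0>0$ such that

$$\kappa\,[\,q\tilde\gamma-(1-q)\tilde\beta\,]\ge c_0\qquad\text{whenever }|q-e|\le2\eta. \tag{6.3}$$

The same bound holds with $(\gamma,\hat\beta)$ in place of $(\tilde\gamma,\tilde\beta)$.

Suppose that $\phi\ne0$ and $|q-e|\le2\eta$. Since $\pi=q\phi$ and $\chi=(1-q)\phi$, eliminating $\hat m$ from (6.2) gives

$$[\,q\tilde\gamma-(1-q)\tilde\beta\,]\,\phi=-[\,\tilde\gamma(A+\tilde\beta)+\tilde\beta\tilde\rho\,]\,\hat p .$$

So $-\hat p/(\kappa\phi)$ lies between two positive constants, and $\hat m=O(|\phi|)$. From $rw=H(x,\xi,p)-H(x,\bar\xi,P)$ we obtain

$$C^{-1}\le\frac{w}{\kappa\phi}\le C,\qquad|\xi-\bar\xi|+|p-P|\le C|w|. \tag{6.4}$$

**2. Initial data.** Let $\Phi=\pi-e\phi=(1-e)\pi-e\chi$. Its derivative in $\hat m$ is $e\gamma-(1-e)\hat\beta$ a.e., so $\kappa\Phi$ is uniformly increasing in $\hat m$ by (6.3). The equation $\Phi=0$ therefore defines $\hat m$ as a Lipschitz function of $(x,\hat p)$, vanishing at $\hat p=0$.

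On this graph $w$ is uniformly decreasing in $\hat p$, by the properties of $H_\xi$ and $H_p$ noted above. Hence the conditions $x=y$, $\Phi=0$, $w=\omega$ determine a point that depends continuously on $(y,\omega)$. At this point $\phi\ne0$, since otherwise (6.2) would give $\hat m=\hat p=0$ and $w=0$. So $q=e$ there, and $\kappa\phi>0$ by (6.4).

**3. Invariance.** Along the arc through this point, $q$ is locally Lipschitz. While $|q-e|\le2\eta$, equations (2.4) and (2.5) give a.e.

$$\phi\,\dot q=(1-q)\dot\pi-q\dot\chi=g\,[\,q\gamma-(1-q)\hat\beta\,]+O(|\phi|),\qquad g=(k+\bar v(z_0))(e-q)+o(1).$$

Both $\phi$ and the bracket have the sign $\kappa$. So $\dot q$ has the sign of $e-q$ whenever $\eta/2\le|q-e|\le2\eta$. Hence $|q-e|\le\eta$ persists while the arc stays in $\mathcal N$.

For small $\delta$, (6.4) shows that the arc can neither leave $\mathcal N$ nor reach $\phi=0$ while $|x-z_0|<\delta$ and $0<w<\delta$. Finally, (6.1) follows from (6.4), since $w'-n=\xi-\bar\xi$ and $p'=-qp/x$. ∎
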